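# Exact separation of mixed integer knapsack cuts is as hard as linear programming, even for rows with small coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming optimizes quickly over a mixed 0-1 knapsack set whose row consists of polynomially bounded integers. We show that exact separation over the same sets is complete for linear programming. Every polytope is a slice of the convex hull of such a set, of size polynomial in the number of coefficients describing the polytope. It follows that, when the continuous variables may have arbitrary rational bounds, exact separation is strongly polynomial if and only if linear programming is. Without continuous variables the problem is P-complete, and every linear feasibility problem of length $L$ reduces to it with capacity $L^{1+o(1)}$. Separation at the speed of the dynamic program would therefore decide linear feasibility in time $L^{2+o(1)}$. The equivalence for strongly polynomial algorithms and the P-completeness persist for points which survive any fixed number of rounds of MIR cuts.

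## 1 Introduction

Let $b$ be a positive integer, let $a\in\{1,\dots,b\}^n$ and $u\in(0,b]^r$, and define the mixed 0-1 knapsack set

$$K=\Big\{(x,y)\in\{0,1\}^n\times\mathbb R^r:\ ax+\sum_{i=1}^r y_i\le b,\ \ 0\le y\le u\Big\}.\tag{1}$$

The *exact separation problem* is to decide whether a given point lies in $\operatorname{conv}(K)$ and, if it does not, to return a valid inequality which it violates. We call $n+r+b$ the *size* of $K$. Thus a set of polynomial size has a row of small integers, although the bounds $u$ may be complicated numbers.

Fukasawa and Goycoolea [14] solved this problem in rational arithmetic, for general mixed integer knapsack sets, in order to measure how much knapsack cuts add to mixed integer rounding (MIR) cuts. They found that the gain is small and that measuring it is expensive, with some runs lasting days. Their method places an optimization oracle for $K$ inside a linear program, as do the methods of Boyd [5] and of Kaparis and Letchford [19].

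Large coefficients are one source of difficulty, since they make even optimization NP-hard. Hardness is also known for separating particular classes of inequalities [11] and for recognizing facets [6]. For sets of polynomial size, however, optimization is elementary. Separation is then polynomial too, by the ellipsoid method [17] or by an extended formulation such as Boyd's [4], but both routes use general linear programming. Is there a direct method, comparable to the dynamic program? Does the problem become simpler once the MIR cuts are satisfied?

We show that any such method would be a method for all linear programs. Every polytope is a slice of $\operatorname{conv}(K)$ for a set $K$ of small size (Theorem 1), and this has three consequences.

- With arbitrary rational bounds $u$, separation has an algorithm which is strongly polynomial in the size of $K$ if and only if linear programming is strongly polynomial (Theorem 8). The latter question is the rational form of Smale's ninth problem [24].
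- With no continuous variables, separation is P-complete, and it is as hard as a linear feasibility problem of length $b^{1-o(1)}$ (Theorem 9). This holds even for points whose coordinates are all equal.
- At a polynomial cost in size, the point may be assumed to satisfy all MIR cuts up to any fixed rank (Theorem 13).

These are completeness results. They are not unconditional lower bounds on running time.

The closest earlier results reduce linear programming to special problems with many constraints. Table 1 compares them with ours. There $N$ counts the coefficients of the linear program and $L$ counts their bits.

| Paper | Target problem | Size of the target |
|---|---|---|
| Itai [18] | Two-commodity flow | Polynomial in $L$ |
| De Loera and Onn [10] | Three-way transportation | Polynomial in $L$ |
| Průša and Werner [23] | Relaxations of NP-hard problems | Nearly linear in $L$ |
| Ding et al. [12] | Two-commodity flow | Nearly linear in $L$ |
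| This paper | 0-1 knapsack separation | $L^{1+o(1)}$ |
| This paper | Mixed 0-1 knapsack separation | $N^{2+o(1)}$ |

Table 1: Reductions from linear programming

Our first two steps adapt the arithmetic gadgets and equal-flow constraints of those papers. Combining them with a standard digit encoding gives a pure 0-1 reduction of polynomial size. The stronger statements need two further ideas.

First, we compress an arbitrary sparse system into one row of almost linear capacity, using a Beneš network [2, 26] and the convexity argument of Behrend [1]. Second, we make the bounds of the continuous variables multiply unknowns by arbitrary constants. This removes the dependence on $L$, which is present in all four earlier reductions. De Loera et al. [9] give a strongly polynomial reduction to the minimum-norm-point problem, whose input is a general matrix.

Section 2 contains the construction, and Section 3 derives its consequences for algorithms. Section 4 treats points which satisfy the MIR inequalities. Section 5 discusses the scope of the results.

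## 2 Identifying a polytope with a slice of a knapsack hull

Let $Q=\{w\in[0,1]^k:Aw=c\}$, and let $P$ be the projection of $Q$ onto its first $d$ coordinates. After scaling and translation, every polytope has this form. We allow $d=0$, in which case $P$ only records whether $Q$ is empty.

Assume that $(A,c)$ has no zero row. Let $N$ be $k$ plus the number of non-zero entries of $(A,c)$. For integer data, let $L$ be $k$ plus the total number of binary digits of those entries. Running times refer to a random access machine.

**Theorem 1** *In each of the following cases there are a set $K$ of the form (1) and an injective affine map $\Phi$ such that*

$$P=\{z\in\mathbb R^d:\Phi(z)\in\operatorname{conv}(K)\},$$

*and all $x$-coordinates of $\Phi(0)$ equal $1/m$ for an integer $m\le n$.*

*(i) For real $A$ and $c$, one can take $r=O(N)$, $n\le N2^{O(\sqrt{\log N})}$ and $b\le N^22^{O(\sqrt{\log N})}$. The row $(a,b)$ depends only on $d$ and the sign pattern of $(A,c)$. For rational data the construction is strongly polynomial.*

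*(ii) For integer $A$ and $c$, one can take $r=0$ and $n,b\le L2^{O(\sqrt{\log L})}$. The construction takes time $L^{1+o(1)}$.*

*(iii) For entries in $\{-1,0,1\}$, one can take $r=0$ and $n,b\le N^{O(1)}$, with a construction in logarithmic space.*

The proof occupies the rest of this section.

### 2.1 Reduce to elementary constraints

An *elementary system* has variables in $[0,1]$ and three kinds of constraints:

- *equations* $\xi=0$, $\ \xi=1$, $\ \xi=\eta$ or $\xi+\eta=\zeta$;
- one *input* $\xi=z_h$ for each $h=1,\dots,d$;
- *ratios* $\xi=\alpha\eta$, where $0<\alpha\le1$ is a constant.

The variables within a constraint must be distinct. Each variable must occur in at most three constraints, in at least one equation, and in at most one ratio.

**Proposition 2** *There is an elementary system with $O(N)$ constraints which is solvable exactly when $z\in P$. For integer data, there is also such a system with $O(L\log L)$ constraints and no ratios.*

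**Proof:** Introduce $w_0=1$ and the inputs $w_h=z_h$. Write each row as an equality between two non-negative combinations of $w_0,\dots,w_k$.

For the first claim, divide each row by the sum of its coefficients. Each term can now be defined by a ratio. Add up each side one term at a time, starting from zero, and equate the results. All partial sums lie in $[0,1]$.

For the second claim, choose a power of two $S$ with $2(k+1)\le S<4(k+1)$. Define every $w_j/S$ by repeated use of the halving equation $\xi+\xi=\eta$. Consider a row whose coefficients have at most $H$ bits. For one of its sides, let $U_h$ be the sum of those $w_j/S$ whose coefficient has a one in position $h$. Set

$$V_0=0,\qquad V_{h+1}=(V_h+U_h)/2.$$

Then $U_h,V_h\le1/2$, and $V_H$ is that side divided by $S2^H$. Equate the two values of $V_H$. Apart from the initial halvings, the number of equations for a row is proportional to its number of bits.

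Finally, in either case, replace a variable with $g$ occurrences by $g+2$ copies chained by equations $\xi=\eta$. Give each occurrence its own copy. ■

With $f=\alpha/(1+\alpha)$, a ratio is equivalent to the two inequalities

$$(1-f)\xi+f(1-\eta)\le f,\qquad (1-f)(1-\xi)+f\eta\le1-f.$$

We list all of these inequalities as

$$(1-f_i)\lambda_{2i-1}+f_i\lambda_{2i}\le h_i,\qquad i=1,\dots,R.\tag{2}$$

Here $0<f_i,h_i<1$, and each *literal* $\lambda_j$ is a variable or one minus a variable. A variable gives rise to at most two literals.

### 2.2 Build a network

A *network* is a directed graph whose vertices are called *gates* and whose edges are called *wires*. Each wire has a *charge* $\chi_e\in\{1,2,3\}$ and an *offset* $\theta_e$, and each gate has an integer $\kappa_v$. A *state* of $v$ assigns $\beta_e\in\{0,1\}$ to the incident wires so that

$$\sum_{e\text{ into }v}\chi_e\beta_e-\sum_{e\text{ out of }v}\chi_e\beta_e=\kappa_v.\tag{3}$$

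A *solution* chooses a probability distribution on the states of each gate, subject to

$$\mathbb E_{\operatorname{head}(e)}\,\beta_e-\mathbb E_{\operatorname{tail}(e)}\,\beta_e=\theta_e\qquad\text{for every wire }e.\tag{4}$$

Write each equation $q$ of the elementary system as $\sum_{\xi\in I}\xi-\sum_{\xi\in J}\xi=\kappa$, with $\kappa\in\{0,1\}$. For an input $\xi=z_h$, take $I=\{\xi\}$, $J=\emptyset$ and $\kappa=0$. Construct a network as follows.

1. For each equation or input $q$, create gates $q^+$ and $q^-$ with constants $\kappa$ and $-\kappa$.
2. For each variable $\xi$, create gates $\xi^-$ and $\xi^+$ with constant zero. Join them by a *central wire* $\xi^-\to\xi^+$, whose charge is the number of equations and inputs containing $\xi$.
3. For $\xi\in I$, add wires $q^-\to\xi^-$ and $\xi^+\to q^+$. For $\xi\in J$, add wires $q^+\to\xi^-$ and $\xi^+\to q^-$. These wires have charge one.
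4. For an input $\xi=z_h$, give $q^-\to\xi^-$ offset $z_h$ and give $\xi^+\to q^+$ offset $-z_h$. All other offsets are zero.

Every gate has degree at most four and has at least one state. The duplication of the gates ensures that

$$\sum_v\kappa_v=0\qquad\text{and}\qquad\sum_e\chi_e\theta_e=0.\tag{5}$$

**Proposition 3** *Values in $[0,1]$ satisfy the equations and inputs if and only if they are the means on the central wires in some solution of the network.*

**Proof:** The only states of $\xi^-$ and $\xi^+$ are all zeros and all ones. In a solution, all wires at these two gates therefore have the same mean there, which we call $\xi$. Taking expectations in (3) at $q^+$ and using (4) gives the equation or input $q$.

Conversely, give the all-ones state of $\xi^\pm$ probability $\xi$. Every solution in the unit cube of one of our equations is a convex combination of its 0-1 solutions. Use this combination at $q^+$ and $q^-$, and use the zero state at the gates of an input. Then (4) holds. ■

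We may subdivide a wire by a gate with constant zero. Both pieces keep the charge, and one of them keeps the offset. The new gate forces its two bits to agree, so Proposition 3 and (5) remain valid.

### 2.3 Label the wires

We need small integer labels whose sum at a gate identifies the wires at that gate. Write $\delta(v)$ for the set of edges incident with $v$.

**Proposition 4** *Let a loopless directed graph have $g$ vertices and maximum degree four. In time $g^{1+o(1)}$ one can subdivide each edge at least four times, and find an integer $\Omega$ and integer labels $\omega(e)\in[\Omega,5\Omega/4)$ on the resulting edges, such that:*

*(a) for every vertex $v$, the only multiset of edges with total label $\omega(\delta(v))$ is $\delta(v)$;*

*(b) both $\Omega$ and the number of edges are at most $g2^{O(\sqrt{\log g})}$.*

*If the bound in (b) is relaxed to $g^{O(1)}$, logarithmic space suffices.*

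**Proof:** Let $D=\lceil\sqrt{\log_2g}\,\rceil$ and $M=2^D$. Place the vertices at distinct points of the grid $\{0,\dots,M-1\}^D$, which we identify with $\{0,1\}^{D^2}$.

*Routing.* Number the edges at each vertex from one to four. The edges with prescribed numbers at their tail and head define a partial injection of the grid. Extend each of these sixteen maps to a permutation.

Every permutation of $\{0,1\}^h$ is a product of $2h-1$ permutations, each of which changes only one fixed bit position. Such a factorization can be found in $O(h2^h)$ steps [2, 26].

In each factor, points move along parallel lines of the grid. We carry out these moves in unit steps. A line contains $M$ points, so each grid point is visited at most $M$ times per factor. Every edge thus receives a walk from its tail to its head. Repeat the first point of each walk four more times. In total, a grid point is visited at most $C=O(D^2M)$ times.

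Replace each edge by a path with one edge for each successive point of its walk, and call that point the *position* $p(e)$. At an original vertex, all incident edges have the same position. At a new vertex, the two edges have equal or adjacent positions.

*Labels.* Number the edges at each position from $1$ to at most $C$. The *colour* $\gamma(e)$ is twice this number plus the parity of the coordinate sum of $p(e)$. Distinct edges at equal or adjacent positions have different colours.

Let $\omega(e)$ be the mixed radix integer whose digits, from least to most significant, are

$$p_1(e),\ \dots,\ p_D(e),\ \ \|p(e)\|_2^2,\ \ \gamma(e),\ \gamma(e)^2,\ \gamma(e)^3,\ \gamma(e)^4,\ \ 1.$$

Each radix is one more than four times the largest possible value of its digit. Let $\Omega$ be the place value of the last digit. Then $\Omega\le\omega(e)<5\Omega/4$, and

$$\Omega\le(4M)^D(DMC)^{O(1)}=g2^{O(D)}.$$

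There are at most $CM^D$ edges, so (b) holds.

*Uniqueness.* Suppose a multiset $F$ has total label $\omega(\delta(v))$. This total is less than $5\Omega$, so $|F|\le4$. There are no carries, and hence $F$ and $\delta(v)$ have the same sum in each digit. They have the same cardinality by the last digit. By Newton's identities they also have the same multiset of colours.

If all edges of $\delta(v)$ have position $p$, the digit sums give $\sum_{e\in F}\|p(e)-p\|_2^2=0$. All edges of $F$ then have position $p$ as well.

Otherwise $\delta(v)$ has two adjacent positions $p,p'$. The positions $o,o'$ of $F$ satisfy $o+o'=p+p'$, and the parallelogram law gives $\|o-o'\|_2=1$. Since $o-o'\equiv p-p'\pmod 2$, we obtain $\{o,o'\}=\{p,p'\}$.

In both cases the colours now identify the edges, which proves (a).

For the last claim, subdivide every edge exactly four times, give all edges different colours, and omit the digits involving $p(e)$. ■

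Apply Proposition 4 to our network, and let $m$ be the resulting number of gates. For each literal $\lambda_j$, choose a *marked wire* $e_j$ on the subdivided central wire of its variable. There are at least four new gates on that path, so we can arrange that no two marked wires share a gate.

Put $\ell_j(\beta)=\beta$ if $\lambda_j$ is a variable, and $\ell_j(\beta)=1-\beta$ otherwise. Marked wires have offset zero. In a solution, $\ell_j(\beta_{e_j})$ therefore has mean $\lambda_j$ at both ends of $e_j$.

### 2.4 Define the row

Let $T=2R+1$ if $R>0$, and $T=0$ otherwise. Set $B=T+5$ and $b=200B\Omega$. For each gate define

$$\rho_v=\kappa_v+\sum_{e\text{ out of }v}\chi_e.$$

Inspection of the gates shows that $0\le\rho_v\le3$. On marked wires and their ends, define

$$\sigma(e_j,\beta)=\ell_j(\beta),\qquad \sigma_{\operatorname{head}(e_j)}=j,\qquad \sigma_{\operatorname{tail}(e_j)}=j+1.$$

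All other values of $\sigma$ are zero.

The knapsack has two items $(e,0)$ and $(e,1)$ for each wire, and one item for each gate. Their weights are

$$\begin{aligned}a_{e,\beta}&=B\big(13\,\omega(e)+\chi_e\beta\big)+\sigma(e,\beta),\\ a_v&=b-B\big(13\,\omega(\delta(v))+\rho_v\big)-\sigma_v.\end{aligned}$$

All weights lie in $\{1,\dots,b\}$, and every gate item weighs more than $b/2$.

The *packing* of a state $\beta$ of $v$ consists of the item $v$, the item $(e,\beta_e)$ for each wire entering $v$, and the item $(e,1-\beta_e)$ for each wire leaving $v$. The *residual* of a multiset of items is $b$ minus its weight.

**Proposition 5** *A multiset containing a gate item has residual in $[0,T]$ if and only if it is the packing of a state. The residual of such a packing is $j-\ell_j(\beta_{e_j})$ at the head of $e_j$, is $j+\ell_j(\beta_{e_j})$ at the tail of $e_j$, and is zero at all other gates.*

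**Proof:** Suppose the residual $s$ lies in $[0,T]$. The multiset then contains exactly one gate item $v$. Let $F$ be its multiset of wire items, and let $\omega(F)$ and $\sigma(F)$ denote the corresponding sums. We have

$$s=BX+\sigma_v-\sigma(F),\qquad X=13\big(\omega(\delta(v))-\omega(F)\big)+\rho_v-\sum_{(e,\beta)\in F}\chi_e\beta.$$

If $|F|\ge5$, then $\omega(F)>\omega(\delta(v))$, so $X\le-10$ and $s<0$. Hence $|F|\le4$. It follows that $-T\le BX\le T+4$, which forces $X=0$.

The last two terms of $X$ add up to an integer in $[-12,3]$, so they cancel and $\omega(F)=\omega(\delta(v))$. By Proposition 4, $F$ contains exactly one item from each wire at $v$. The cancellation is then precisely (3).

Conversely, the packing of a state has $X=0$. Its residual is $\sigma_v-\sigma(F)$, which takes the stated values. ■

Define the $x$-part of $\Phi(z)$ by

$$x_v(z)=\frac1m,\qquad x_{e,1}(z)=\frac{1+\theta_e}{m},\qquad x_{e,0}(z)=\frac{1-\theta_e}{m}.\tag{6}$$

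This map is affine and injective. Suppose we choose a gate uniformly at random and then a random state of that gate. The packing contains $(e,1)$ with probability

$$\frac1m\big(\mathbb E_{\operatorname{head}(e)}\,\beta_e+1-\mathbb E_{\operatorname{tail}(e)}\,\beta_e\big),$$

and the probabilities for $(e,0)$ and $(e,1)$ add up to $2/m$. Thus *the random packing has mean $x(z)$ if and only if (4) holds.*

In the sum $ax(z)$, the labels cancel because each wire has two ends, and the charges cancel by (5). What remains is

$$b-ax(z)=\frac2m\sum_{j=1}^{2R}j.\tag{7}$$

### 2.5 Add the continuous variables

If $R=0$ we use no continuous variables, so assume that $R>0$. By Proposition 5, the residual $s$ of the random packing of a solution satisfies

$$\mathbb E\min(s,t)=G_\lambda(t):=\frac1m\sum_{j=1}^{2R}\Big(2\min(j,t)-\lambda_j\max\{0,1-|t-j|\}\Big)\qquad(t\ge0).\tag{8}$$

Indeed, the two ends of $e_j$ contribute mass $\lambda_j/m$ at each of $j-1$ and $j+1$, and mass $2(1-\lambda_j)/m$ at $j$. This description also shows that $G_\lambda$ is concave and non-decreasing for every $\lambda\in[0,1]^{2R}$.

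Evaluating $G_\lambda$ between two integers mixes two literals in any desired proportion. Accordingly, let $r=R+1$ and define

$$t_0=0,\qquad t_i=2i-1+f_i\quad(1\le i\le R),\qquad t_r=T.$$

Define a constant vector $\bar\lambda$ by $\bar\lambda_{2i-1}=\bar\lambda_{2i}=h_i$, and set

$$u_i=t_i-t_{i-1},\qquad y_i^*=G_{\bar\lambda}(t_i)-G_{\bar\lambda}(t_{i-1}),\qquad i=1,\dots,r.$$

The functions $G_\lambda$ and $G_{\bar\lambda}$ agree at $0$ and at $T$. For $1\le i\le R$,

$$m\big(G_\lambda(t_i)-G_{\bar\lambda}(t_i)\big)=h_i-(1-f_i)\lambda_{2i-1}-f_i\lambda_{2i}.\tag{9}$$

**Proposition 6** *Let $s$ be a random variable on $\{0,\dots,T\}$ satisfying (8). There is a random vector $y$ with $0\le y\le u$, $\sum_iy_i\le s$ and $\mathbb Ey=y^*$ if and only if $\lambda$ satisfies (2).*

**Proof:** Any such vector satisfies $y_1+\dots+y_i\le\min(s,t_i)$. Taking expectations gives $G_{\bar\lambda}(t_i)\le G_\lambda(t_i)$, which is (2) by (9).

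Conversely, assume (2). Let $Y$ be the piecewise linear interpolation of $G_{\bar\lambda}$ at $t_0,\dots,t_r$. Since $G_\lambda$ is concave, (9) implies $Y\le G_\lambda$ on $[0,T]$. The slopes $y_i^*/u_i$ of $Y$ are non-increasing. Therefore every $S\subseteq\{1,\dots,r\}$ satisfies

$$y^*(S)\le Y(u(S))\le\mathbb E\min(s,u(S)).\tag{10}$$

Let $p_j=\Pr(s=j)$. Form a flow problem with an arc of capacity $y_i^*$ from the source to each index $i$, an arc of capacity $p_ju_i$ from $i$ to each value $j$, and an arc of capacity $jp_j$ from $j$ to the sink. The minimum cut has capacity

$$\min_S\Big(\sum_{i\notin S}y_i^*+\sum_jp_j\min(j,u(S))\Big).$$

By (10), some flow saturates all the source arcs. When $s=j$, let $y_i$ be the flow from $i$ to $j$ divided by $p_j$. ■

**Proof of Theorem 1:** Let $\Phi(z)=(x(z),y^*)$, omitting $y^*$ when $R=0$. By (7) and (8), $\Phi(z)$ satisfies the knapsack row at equality.

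Suppose that $\Phi(z)$ is the mean of a random point of $K$. That point always satisfies the row at equality, so its residual is $\sum_iy_i\in[0,T]$. It contains at most one gate item, and $\sum_vx_v(z)=1$, so it always contains exactly one.

By Proposition 5, it is the packing of a state. By (6), its distributions conditional on the gate form a solution of the network. Proposition 3 now gives the equations and inputs, and Proposition 6 gives the ratios. Hence $z\in P$.

Conversely, let $z\in P$. Propositions 2 and 3 give a solution of the network whose literals satisfy (2). Its random packing has mean $x(z)$, and Proposition 6 extends this packing to a random point of $K$ with mean $\Phi(z)$.

For (i), use the first system of Proposition 2. Then $g$ and $T$ are $O(N)$, and the magnitudes of the data enter only through $f_i$ and $h_i$. For (ii), use the second system, for which $g=O(L\log L)$ and $T=0$. For (iii), use the second system and the last claim of Proposition 4. Each step then involves only local replacement, counting, and arithmetic on numbers of $O(\log N)$ bits. ■

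## 3 Solving linear programs by exact separation

From now on all data are rational, and $b$ is written in unary. An algorithm for $K$ is *strongly polynomial* if it uses a number of arithmetic operations polynomial in $n+r+b$, on numbers of length polynomial in the input length.

### 3.1 Strongly polynomial algorithms

We first record the standard upper bounds. The formulation in the proof extends that of Boyd [4].

**Proposition 7** *Linear optimization over $K$ is strongly polynomial and lies in NC. Exact separation reduces, in strongly polynomial time, to linear programming. If $r=0$ or $u$ is integral, exact separation is strongly polynomial.*

**Proof:** For each value of $ax$, dynamic programming finds the best $x$ and the greedy algorithm finds the best $y$. After sorting, this takes $O((n+r)b)$ operations. The dynamic program is a $(\max,+)$ product of $n$ matrices of order $b+1$, so it can also be evaluated in NC.

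For separation, send one unit of flow through the dynamic programming graph. Let $x_j$ be the flow on the arcs which select item $j$, and let $p_s$ be the flow ending with residual $s$. Adding the constraints

$$y_i=\sum_sy_{is},\qquad 0\le y_{is}\le u_ip_s,\qquad \sum_iy_{is}\le sp_s$$

gives an extended formulation of $\operatorname{conv}(K)$. Fix $(x,y)$ at the given point. If the system is infeasible, a Farkas certificate yields a violated cut.

If $r=0$ or $u$ is integral, the constraint matrix has integer entries of absolute value at most $b$. The number of operations in Tardos's algorithm [25] is polynomial in the encoding length of the matrix alone, which proves the last claim. ■

**Theorem 8** *Exact separation over the sets (1), with arbitrary rational $u$, is strongly polynomial if and only if linear programming is strongly polynomial. The same holds for deciding membership in $\operatorname{conv}(K)$.*

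**Proof:** One direction follows from Proposition 7. For the other, consider a system $Aw=c$, $w\ge0$, and clear its denominators. By Cramer's rule, if it is feasible then it has a solution whose entries are at most

$$H=\prod_i\big(1+\|(A_i,c_i)\|_1\big).$$

It is therefore feasible exactly when

$$\{(w',\tau)\in[0,1]^{k+1}:\ Aw'-c\tau=0,\ H\tau=1\}\ne\emptyset.\tag{11}$$

Theorem 1(i), with $d=0$, converts (11) into one membership question in strongly polynomial time.

A feasibility test also finds a solution. Set variables to zero one at a time whenever feasibility is preserved. The remaining columns are independent, so Gaussian elimination finishes the job. Applying this to the combined primal and dual system solves a linear program. ■

### 3.2 Sequential and parallel running time

Let UNIFORM MEMBERSHIP be the problem of deciding whether $(1/m,\dots,1/m)\in\operatorname{conv}(K)$, where $r=0$ and $m\le n$.

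**Theorem 9** *UNIFORM MEMBERSHIP is P-complete under logarithmic space reductions. If it can be solved in time $O((n+b)^\mu)$ for some $\mu\ge1$, then the feasibility of $Aw=c$, $w\ge0$, with integer data of length $L$, can be decided in time $L^{\mu+o(1)}$.*

**Proof:** The problem lies in P by Proposition 7. For hardness, we use the P-complete circuit value problem [20] and its usual expression as a linear program (compare [13]). Fix the inputs, write $w'=1-w$ for a negation, and write

$$w'\le w_1,\qquad w'\le w_2,\qquad w'\ge w_1+w_2-1$$

for a conjunction. Require the output to be one. All variables and slacks can be restricted to $[0,1]$, so Theorem 1(iii) applies.

For the second claim, $\log_2H\le L$, so (11) has length $O(L)$. Apply Theorem 1(ii). ■

In particular, an exact separation algorithm with the $O(nb)$ running time of the dynamic program would decide linear feasibility in time $L^{2+o(1)}$. No such bound is known to us. Moreover, separation is not in NC unless P = NC, although optimization over the same sets is.

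Both hardness claims extend to three related problems.

- **Fractional bin packing.** Since $\operatorname{conv}(K)$ is down-closed, UNIFORM MEMBERSHIP asks whether the Gilmore–Gomory linear program [15] for the items has value at most $m$.
- **The master knapsack polytope.** Our items have distinct weights by Proposition 4, and Proposition 5 holds for multisets. After extending the point by zeros, we may replace $K$ by $\{x\in\mathbb Z_+^b:\sum_jjx_j\le b\}$.
- **The master cyclic group polyhedron** [8, 16]. For any $q>b$, every non-negative integer solution of $\sum_jjx_j\equiv b\pmod q$ has weight at least $b$. Our point has weight exactly $b$, so its decompositions use only solutions of weight $b$.

### 3.3 Precision

The reduction in Theorem 1(ii) loses only a polynomial factor in accuracy. It therefore also applies to approximate algorithms whose running time is polylogarithmic in the inverse tolerance.

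**Proposition 10** *In Theorem 1(ii) with $d=0$, suppose that $\Phi(0)$ is within $\ell_\infty$-distance $\varepsilon$ of $\operatorname{conv}(K)$. Then some $w\in[0,1]^k$ satisfies*

$$|A_iw-c_i|\le L^{O(1)}\varepsilon\,\|(A_i,c_i)\|_\infty\qquad\text{for every row }i.$$

**Proof:** Write a nearby point as the mean of a random point of $K$. Its residual is a non-negative integer with mean at most $nb\varepsilon$. It contains no gate item with probability at most $m\varepsilon$. Thus it is the packing of a state except with probability $O(nb\varepsilon)$.

By changing it on an event of probability $O(nb\varepsilon)$, we can arrange that it is always such a packing and that each gate has probability exactly $1/m$. Then (4) holds with error $O(mnb\varepsilon)$. These errors add along subdivided wires, so the argument of Proposition 3 gives values satisfying every elementary equation with error $L^{O(1)}\varepsilon$.

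In Proposition 2, each side of a row is obtained from polynomially many terms by copying, halving and adding. The row divided by $S2^H$ therefore holds with error $L^{O(1)}\varepsilon$. Here $H$ is the bit length used in that proof, and $S2^H=O(L)\|(A_i,c_i)\|_\infty$. ■

The construction also shows that exact arithmetic on long numbers can be needed when both the row and the point are simple.

**Proposition 11** *For every positive integer $\ell$ there is an instance of UNIFORM MEMBERSHIP with $n,b\le\ell^{1+o(1)}$ whose point lies outside $\operatorname{conv}(K)$, but satisfies every valid inequality $\pi x\le\pi_0$ with $\pi$ integral and $\|\pi\|_\infty<2^{\ell-2}$.*

**Proof:** Apply Theorem 1(ii) to $P=[2^{-\ell},1]$, described by $z-w-\tau=0$ and $2^\ell\tau=1$. Then $\Phi(0)$ is outside the hull and $\Phi(2^{-\ell})$ is inside. By (6), their $\ell_1$-distance is $4\cdot2^{-\ell}/m$.

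For integral $\pi$ we may round $\pi_0$ down. Any violation at $\Phi(0)$ is then at least $1/m$, which requires $4\cdot2^{-\ell}\|\pi\|_\infty\ge1$. ■

## 4 Separating points which satisfy the MIR inequalities

The algorithm of [14] calls its exact routine only after a search for MIR cuts has failed. We now show that even an exhaustive search, repeated any fixed number of times, leaves a complete problem.

For a polytope $W$ with designated integer variables $x$, the *split closure* [7] is

$$\mathcal S(W)=\bigcap_{(\pi,\pi_0)\text{ integral}}\operatorname{conv}\big((W\cap\{\pi x\le\pi_0\})\cup(W\cap\{\pi x\ge\pi_0+1\})\big).$$

MIR cuts are split cuts [21], so a point of the iterated closure $\mathcal S^t(W)$ survives $t$ rounds of all MIR cuts.

We use one immediate property of the definition. Suppose an affine map sends $W$ into $W'$ and expresses the integer variables of $W'$ as integral affine functions of those of $W$. Then it sends $\mathcal S^t(W)$ into $\mathcal S^t(W')$, because splits pull back to splits.

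The next proposition combines a scaling argument of the kind used by Bodur et al. [3] with a base-four encoding as in [22].

**Proposition 12** *For every $t$ there are a positive integer vector $a'$, an integer $b'$ and a rational point $v^*$ with the following properties. The point $v^*$ lies in the $t$-th split closure of $\{v\in[0,1]^g:a'v\le b'-1\}$ but not in its integer hull. It does lie in the integer hull of $\{v\in[0,1]^g:a'v\le b'\}$.*

**Proof:** Let $h=2\cdot5^t+1$ and $E=\{w\in[0,1]^h:w_i+w_j\le1\text{ for }i<j\}$. All closures of $E$ contain the origin and the unit vectors. We claim that $5^{-s}E\subseteq\mathcal S^s(E)$ for every $s$.

Assume this for $s$, and fix $w\in5^{-s}E$ and an integral $\pi$. Let $Z$ be the convex hull of the points of $\mathcal S^s(E)$ at which $\pi$ takes an integer value. Write $w=w^++w^-+w^0$ according to the signs of the entries of $\pi$. All three parts lie in $5^{-s}E$, and $w^0\in Z$.

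If $\pi w^+\ge1$, some multiple of $w^+$ by a factor in $[1/2,1]$ has an integer $\pi$-value. Otherwise the coordinates of $w^+$ sum to less than one. In both cases $w^+/2\in Z$, and likewise $w^-/2\in Z$. Hence

$$\frac w5=\frac25\cdot\frac{w^+}2+\frac25\cdot\frac{w^-}2+\frac15w^0\in Z,$$

which proves the claim. In particular, the point $w^*$ with all coordinates equal to $5^{-t}/2$ lies in $\mathcal S^t(E)$. It violates $\sum_iw_i\le1$, which holds at all integer points of $E$.

Add a slack $s_{ij}$ for each pair, let $v=(w,s)$, and extend $w^*$ to $v^*$ by $s_{ij}=1-w_i-w_j$. Number the pairs by $\nu(i,j)$, and put

$$a'v=\sum_{i<j}4^{\nu(i,j)}(w_i+w_j+s_{ij}),\qquad b_0=\sum_{i<j}4^{\nu(i,j)}.$$

Then $v^*$ lies in the $t$-th closure of the knapsack relaxation with capacity $b_0$. A 0-1 point of weight exactly $b_0$ satisfies $w_i+w_j+s_{ij}=1$ for all pairs. Since $a'v^*=b_0$, the point $v^*$ is not in the integer hull for this capacity.

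Take $b'$ to be the least integer capacity whose integer hull contains $v^*$. Then $b'-1\ge b_0$, and all the claims follow. ■

**Theorem 13** *Fix $t$. Given $K$ and a point $\psi=(x^*,y^*)$ within its variable bounds, one can construct a set $K'$ of the form (1) and a point $\psi'$ such that:*

*(a) $K'$ has the same continuous variables as $K$, and has size $O_t((n+r)b)$;*

*(b) $\psi'$ lies in the $t$-th split closure of the linear relaxation of $K'$;*

*(c) $\psi'\in\operatorname{conv}(K')$ if and only if $\psi\in\operatorname{conv}(K)$.*

*Consequently, Theorem 8 and the P-completeness of 0-1 knapsack membership remain valid for points of the $t$-th split closure.*

**Proof:** Take $a',b',v^*$ from Proposition 12. Consider the distributions on $\{v\in\{0,1\}^g:a'v\le b'\}$ with mean $v^*$. Let $p$ be the least probability that such a distribution assigns to the event $a'v=b'$. By Proposition 12, $p$ is a positive rational number depending only on $t$.

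Let $M=(n+r+1)b$. Define $K'$ by adding the binary variables $v$ and using the row

$$Ma'v+ax+\sum_iy_i\le Mb'+b.$$

This row forbids $a'v>b'$. It requires $(x,y)\in K$ when $a'v=b'$, and it permits every $(x,y)$ within the bounds when $a'v\le b'-1$. Let $\bar u=(\mathbf 1,u)$ be the vector of upper bounds, and set

$$\psi'=\big(v^*,\ (1-p)\bar u+p\psi\big).$$

For each vertex $o$ of the box $[0,\bar u]$, the map $v\mapsto(v,o)$ sends $\{v\in[0,1]^g:a'v\le b'-1\}$ into the relaxation of $K'$. Hence $(v^*,o)$ lies in the $t$-th closure. Convexity gives (b).

Suppose $\psi\in\operatorname{conv}(K)$. Draw $v$ from a distribution attaining $p$. If $a'v=b'$, append a random point of $K$ with mean $\psi$, and otherwise append $\bar u$. The result lies in $K'$ and has mean $\psi'$.

Conversely, suppose a random point of $K'$ has mean $\psi'$. The event $a'v=b'$ has probability at least $p$. Conditional on this event, $(x,y)$ has a mean $\hat\psi\in\operatorname{conv}(K)$. Thus

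$$p(\bar u-\psi)=\mathbb E\big(\bar u-(x,y)\big)\ge p(\bar u-\hat\psi).$$

It follows that $0\le\psi\le\hat\psi$. Since $\operatorname{conv}(K)$ is down-closed, $\psi\in\operatorname{conv}(K)$, which proves (c).

For fixed $t$, the construction is strongly polynomial and uses logarithmic space. ■

## 5 Final remarks

For knapsack rows with small coefficients, the polynomial equivalence of optimization and separation conceals a large difference between the two problems. Optimization is a dynamic program. Separation contains arbitrary linear programs, at almost no loss in size. The bounded continuous variables matter: with integer bounds separation is strongly polynomial, while with rational bounds the same claim is equivalent to strongly polynomial linear programming.

Our instances are artificial, and they are consistent with the observation in [14] that MIR cuts recover most of the bound on benchmark problems. Theorem 13 concerns the cost of determining whether anything remains after those cuts.

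The almost linear size bound is proved only for the pure 0-1 reduction. The mixed reduction has size $N^{2+o(1)}$, and Theorem 13 multiplies the capacity by a further factor of order $n+r$. We do not know whether either loss is necessary.

## References

[1] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32, 1946.

[2] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[3] M. Bodur, A. Del Pia, S. S. Dey, and M. Molinaro. Lower bounds on the lattice-free rank for packing and covering integer programs. *SIAM Journal on Optimization*, 29, 2019.

[4] E. A. Boyd. A pseudopolynomial network flow formulation for exact knapsack separation. *Networks*, 22, 1992.

[5] E. A. Boyd. Fenchel cutting planes for integer programs. *Operations Research*, 42, 1994.

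[6] R. Chen and H. Zhu. The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311.

[7] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47, 1990.

[8] S. Dash and O. Günlük. On the strength of Gomory mixed-integer cuts as group cuts. *Mathematical Programming*, 115, 2008.

[9] J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49, 2020.

[10] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17, 2006.

[11] A. Del Pia, J. Linderoth, and H. Zhu. On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556.

[12] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is as hard as linear programming. In *ICALP*, 2022.

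[13] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8, 1979.

[14] R. Fukasawa and M. Goycoolea. On the exact separation of mixed integer knapsack cuts. *Mathematical Programming*, 128, 2011. Preprint, 2007.

[15] P. C. Gilmore and R. E. Gomory. A linear programming approach to the cutting-stock problem. *Operations Research*, 9, 1961.

[16] R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2, 1969.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] A. Itai. Two-commodity flow. *Journal of the ACM*, 25, 1978.

[19] K. Kaparis and A. N. Letchford. Separation algorithms for 0-1 knapsack polytopes. *Mathematical Programming*, 124, 2010.

[20] R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News*, 7, 1975.

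[21] G. L. Nemhauser and L. A. Wolsey. A recursive procedure to generate all cuts for 0-1 mixed integer programs. *Mathematical Programming*, 46, 1990.

[22] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41, 2013.

[23] D. Průša and T. Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM Journal on Optimization*, 29, 2019.

[24] S. Smale. Mathematical problems for the next century. *The Mathematical Intelligencer*, 20, 1998.

[25] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34, 1986.

[26] A. Waksman. A permutation network. *Journal of the ACM*, 15, 1968.
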